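# From Pairs to Regret: A Short Analysis of Fundraising Campaigns with Donor Clustering

Claude

*Autonomous unpublished manuscript*

Wang, Peura, Mikolon and Wiesemann bound the regret of an explore-then-exploit algorithm that clusters donors whose preferences are unknown. We give a short, self-contained proof of their main theorem, with the same algorithm, exploration length and constants. On every sample path, we bound the cost of clustering by a weighted count of the donor pairs whose empirical distance is misleading. Taking expectations then yields a sharper bound that holds for all horizons and type sizes. Recovering the original formula takes two normalizations that the original proof uses but its statement omits, and we show that the statement is false without either one.

*Key words:* Non-profit organization, explore-then-exploit, clustering, regret analysis

## 1. Introduction

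We revisit the question of how much revenue a non-profit organization loses while it learns which donors to contact. Each donor supplies only a few observations, so it is attractive to pool donors who behave alike. In *From Data to Donations*, Wang et al. propose to mail all campaigns for a few periods, cluster the donors greedily, and then take one decision per cluster and campaign. Their main result, Theorem 2, bounds the regret of this strategy when the donation distributions are unknown.

Their analysis conditions on the event that most donors are close to their type means. On this event, it matches clusters with types, counts contaminating donors, and bounds the error of every estimated center. It then tunes two deviation parameters and checks that the horizon is long enough for the matching argument to apply. This takes seven lemmas, three observations, a corollary, several auxiliary inequalities and a final proof in six steps. We know of no other proof.

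We work with pairs of donors instead. A pair is *bad* if its members share a type but look far apart, or have different types but look close. The proof has three short steps:

1. A given pair is rarely bad.
2. The greedy clusters can be poor only if many pairs are bad.
3. The regret is at most a measure of this clustering loss plus the sampling error of the true types.

The last two steps are deterministic and hold however badly the clustering fails. We therefore need no good event, no deviation parameters and no analysis of the estimated centers.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\mathbb 1\{\cdot\}$ is an indicator. Pairs of donors are ordered.

## 2. Related Literature

Our argument draws on three lines of work: (1) learning with clustered users, (2) greedy clustering and pair counting, and (3) concentration of random vectors.

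### 2.1. Learning with Clustered Users

The model, the algorithm and the statement of Theorem 2 below are due to Wang et al. Bandit problems whose users fall into hidden groups were studied earlier by Bui et al. (2012), Gentile et al. (2014) and Pal et al. (2023), among others. Our contribution concerns the analysis only. To pass from clusters to regret, we use the familiar comparison behind empirical risk minimization: the chosen policy does at least as well on the data as any competitor in its class.

### 2.2. Greedy Clustering and Pair Counting

Balcan et al. (2013) cluster by repeatedly removing a largest neighborhood from a threshold graph, and their analysis separates well-behaved points from outliers. Charging errors to wrongly classified pairs is standard in correlation clustering (Bansal et al. 2004). Meilă (2012) shows that pair-counting and misclassification distances between partitions are locally equivalent.

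Closest to our counting step are Pasteris et al. (2017), who bound the misclassification error of a greedy method in terms of the number of erroneous pairs. Their method cleans the similarity graph before clustering it. We apply the same principle to the algorithm of Wang et al., which has no cleaning stage, and obtain constants small enough for its regret bound.

### 2.3. Concentration of Random Vectors

Our tail estimate is Bernstein's argument combined with the hyperbolic cosine device of Pinelis (1994, proof of Theorem 3.2). The calculation is not new. We include it to keep the paper self-contained.

## 3. Problem Definition

There are $D$ donors, $C$ campaigns and $T$ periods. A letter for campaign $c$ costs $e_c$ and returns a random donation from a discrete set $\mathcal R\subseteq[0,B]$, where $B=\max\mathcal R$. Donations are independent across donors, campaigns and periods.

The donors are partitioned into $K\ge2$ unknown types $\mathcal T_1,\dots,\mathcal T_K$ of sizes $N_1\ge\dots\ge N_K\ge1$. The distribution of a donation depends only on the campaign and the donor's type. Let $\boldsymbol r^k\in[0,B]^C$ be the mean donation vector of type $k$, and write $\boldsymbol r_d=\boldsymbol r^k$ for $d\in\mathcal T_k$.

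The optimal action is $a^\star_{dc}=\mathbb 1\{r_{dc}\ge e_c\}$, where 1 stands for sending a letter. A strategy with actions $a_{dct}$ has regret
$$
R(T)=\frac1D\,\mathbb E\Bigg[\sum_{d\in[D]}\sum_{c\in[C]}\sum_{t\in[T]}|r_{dc}-e_c|\cdot\mathbb 1\{a_{dct}\ne a^\star_{dc}\}\Bigg].
$$

We use the parameters of Wang et al. Let $\sigma_k^2$ be the sum of the $C$ donation variances of type $k$, and set
$$
\Delta=\min_{j\ne k}\|\boldsymbol r^j-\boldsymbol r^k\|>0,\qquad
R_k^2=\sum_{c\in[C]}\max\{r^k_c,\,B-r^k_c\}^2,\qquad
\phi=\min_{k\in[K]}\frac{\Delta^2}{36(\sigma_k^2+R_k\Delta/18)},
$$
$$
\Delta^c_{\max}=\max_{k\in[K]}|r^k_c-e_c|,\qquad \xi=C+1,\qquad \beta=N_1/N_K,\qquad \kappa=\beta(K-1)+1.
$$
In particular, $\kappa\ge2$ and $KN_K\le D\le\kappa N_K$.

## 4. Campaigning with Unknown Donation Distributions

Section 4.1 recalls the algorithm and Section 4.2 states the regret bounds. Section 4.3 presents the three lemmas behind them, and Section 4.4 discusses the hypotheses. All proofs are in Appendix A.

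### 4.1. Campaign Algorithm

The following is Algorithm 2 of Wang et al. Its inputs are $K$, $\Delta$ and an exploration length $M$.

**Algorithm 1** Explore-then-exploit with greedy clustering

1. *Exploration.* Mail every campaign to every donor in the first $M$ periods. Let $\hat{\boldsymbol r}_d$ be the average donation vector of donor $d$.
2. *Clustering.* In iteration $i=1,\dots,K$, the neighborhood of an unclustered donor $d$ consists of the unclustered donors $d'$ with $\|\hat{\boldsymbol r}_d-\hat{\boldsymbol r}_{d'}\|<\Delta/3$. Remove a largest neighborhood and call it $S^i$. Ties are broken arbitrarily, and $S^i=\emptyset$ if no donor is left.
3. *Completion.* Add each leftover donor to the closest cluster.
4. *Exploitation.* In each later period, mail campaign $c$ to a completed cluster exactly when the average of $\hat r_{dc}$ over that cluster is at least $e_c$.

Throughout, $S^i$ denotes a cluster *before* completion.

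### 4.2. Performance Analysis

We first state a bound that holds for every instance.

**THEOREM 1.** *For all positive integers $M$ and $T$, Algorithm 1 satisfies*
$$
R(T)\le M\sum_{c\in[C]}\Delta^c_{\max}+TCB\left(4.8\,\kappa\exp(-M\phi)+\frac12\sqrt{\frac{K}{DM}}\right).
$$

The three terms account for exploration, clustering and estimation. To put them in the form given by Wang et al., we need two normalizations:

**(N1)** $\Delta^c_{\max}\le B$ for every $c\in[C]$.

**(N2)** $B\ge1$.

The first holds whenever the costs lie in $[0,B]$, and the second is a choice of currency unit. The original proof uses them in its Sub-steps 4(i) and 3(ii), respectively, although the original statement does not list them. Proposition 1 shows that neither can be dropped.

**THEOREM 2 (Theorem 2 of Wang et al.).** *Under (N1) and (N2), let $N_K\ge3$ and*
$$
T\ge\frac{[2\ln(3K\exp(\phi))+3\ln(\kappa+1)](\kappa+1)^2+3(\kappa+1)}{3.6\kappa\phi}.
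$$
*Put $L=\ln(2.4\kappa\xi T\phi)$ and $M=\lceil L/\phi\rceil$. Then the regret of Algorithm 1 is at most*
$$
\sum_{c\in[C]}(\Delta^c_{\max}+B)\left(\frac{L+\phi}{2\phi}+\frac1{2\phi}+\sqrt{\frac{\kappa T[\ln(KN_K)+L+\phi]}{2.4N_K\phi}}+\frac32\sqrt{\frac{B^2\ln(8KN_KTC)\,T^2\phi}{2N_KL}}\right).\tag{1}
$$

Our proof gives more. The third term in the parentheses can be deleted, the condition $N_K\ge3$ is unnecessary, and the condition on $T$ can be weakened to $L\ge1$.

### 4.3. Analysis Strategy

Call a pair of donors $(d,d')$ **bad** if either

- they have the same type and $\|\hat{\boldsymbol r}_d-\hat{\boldsymbol r}_{d'}\|\ge\Delta/3$, or
- they have different types and $\|\hat{\boldsymbol r}_d-\hat{\boldsymbol r}_{d'}\|<2\Delta/3$.

Let $A_k$ count the bad pairs within type $k$, and let $X$ count the bad pairs across types.

**LEMMA 1.** *A pair within one type is bad with probability at most $2\exp(-M\phi)$. A pair across two types is bad with probability at most $\exp(-M\phi)$.*

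Next, we measure the quality of the clusters. **Label** each $S^i$ with a type that is most frequent in it, and let $P^i\subseteq S^i$ be its members of that type. Put $s_i=|S^i|$ and $p_i=|P^i|$.

If type $k$ occurs as a label, let $i(k)$ be the index of the first cluster with that label. Extend this arbitrarily to a bijection $k\mapsto i(k)$ of $[K]$, and define the **clustering loss**
$$
\Lambda=\sum_{k\in[K]}\frac{\big(N_k^2-p_{i(k)}^2\big)^+}{N_k}.
$$
The loss is zero when the clusters equal the types. In general, the bad pairs pay for it.

**LEMMA 2.** *On every sample path,*
$$
\Lambda\le2\sum_{k\in[K]}\frac{A_k}{N_k}+\frac{7X}{2N_K}.
$$

Finally, we convert the loss into regret. Let $\boldsymbol z_d=\hat{\boldsymbol r}_d-\boldsymbol r_d$ be the sampling error of donor $d$, and let $a_{dc}$ be the action taken during exploitation.

**LEMMA 3.** *On every sample path and for every campaign $c$,*
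$$
\sum_{d\in[D]}|r_{dc}-e_c|\cdot\mathbb 1\{a_{dc}\ne a^\star_{dc}\}\le\frac54B\Lambda+\sum_{k\in[K]}\Big|\sum_{d\in\mathcal T_k}z_{dc}\Big|.
$$

The errors on the right are summed over the true types, which do not depend on the data. Theorem 1 thus follows from linearity of expectation and a variance bound.

### 4.4. Discussion

We first confirm that the normalizations belong in the statement of Theorem 2.

**PROPOSITION 1.** *Theorem 2 becomes false if either (N1) or (N2) is omitted.*

Working with pairs also repairs a gap in the original argument. Lemma 1 of Wang et al. omits the factor $1/2$ from the exponent of Bernstein's inequality. For $m$ fair coin flips and deviation $1/2$, it gives the bound $2\exp(-3m/4)$, which is below the true probability $2\cdot2^{-m}$.

With the factor restored, the bound for one donor deviating by $\Delta/6$ decays as $\exp(-M\phi/2)$, which is too slow to give (1) along the original route. For a pair, both the threshold and the variance double. The exponent therefore doubles, and we obtain the required rate $\exp(-M\phi)$.

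Lastly, our proof uses neither the independence across campaigns nor the rule by which leftover donors are assigned. Both theorems remain valid for correlated campaigns and for any completion rule.

## References

Balcan MF, Blum A, Gupta A (2013) Clustering under approximation stability. *Journal of the ACM* 60(2).

Bansal N, Blum A, Chawla S (2004) Correlation clustering. *Machine Learning* 56(1–3):89–113.

Bui L, Johari R, Mannor S (2012) Clustered bandits. arXiv:1206.4169.

Gentile C, Li S, Zappella G (2014) Online clustering of bandits. arXiv:1401.8257.

Meilă M (2012) Local equivalences of distances between clusterings: A geometric perspective. *Machine Learning* 86(3):369–389.

Pal S, Suggala AS, Shanmugam K, Jain P (2023) Optimal algorithms for latent bandits with cluster structure. arXiv:2301.07040.

Pasteris S, Vitale F, Gentile C, Herbster M (2017) On pairwise clustering with side information. arXiv:1706.06474.

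Pinelis I (1994) Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22(4):1679–1706.

Wang Z, Peura H, Mikolon S, Wiesemann W (n.d.) From data to donations: Optimal fundraising campaigns for non-profit organizations. Working paper, Imperial College Business School and Aalto University School of Business.

## Appendix A: Proof of the Results in Section 4

We prove the lemmas first and the theorems afterwards.

### A.1. Proof of the Results in Section 4.3

**Proof of Lemma 1:** Let $F(\boldsymbol x)$ be either $\cosh\|\boldsymbol x\|$ or $\exp(\boldsymbol u^\top\boldsymbol x)$ for a unit vector $\boldsymbol u$. Both functions are smooth and satisfy
$$
F(\boldsymbol 0)=1,\qquad F(\boldsymbol x+\boldsymbol v)\le F(\boldsymbol x)\exp\|\boldsymbol v\|,\qquad \nabla^2F\preceq F\cdot I.
$$
For the first function, the last property holds because each Hessian eigenvalue is $\cosh\|\boldsymbol x\|$ or $\sinh\|\boldsymbol x\|/\|\boldsymbol x\|$. The remainder in the first-order Taylor formula is thus at most $F(\boldsymbol x)\|\boldsymbol v\|^2\int_0^1(1-t)\exp(t\|\boldsymbol v\|)\,dt$. For fixed $\boldsymbol x$ and a bounded random vector $\boldsymbol v$ with mean zero, this gives
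$$
\mathbb E F(\boldsymbol x+\boldsymbol v)\le F(\boldsymbol x)\Big(1+\sum_{j\ge2}\frac{\mathbb E\|\boldsymbol v\|^j}{j!}\Big).\tag{2}
$$

Put $\lambda=6\phi/\Delta$. The definition of $\phi$ says that $\lambda^2\sigma_k^2\le\phi(1-\lambda R_k/3)$ for every $k$. A pair $(d,d)$ is never bad, so let $d\ne d'$. Then $\boldsymbol y=\lambda M(\boldsymbol z_d-\boldsymbol z_{d'})$ is a sum of $2M$ independent vectors with mean zero. Each summand $\boldsymbol v$ has $\|\boldsymbol v\|\le\lambda R_k$ and $\mathbb E\|\boldsymbol v\|^2=\lambda^2\sigma_k^2$ for some $k$. Either $\boldsymbol v=\boldsymbol 0$ almost surely, or $\lambda R_k<3$ and the inequality $j!\ge2\cdot3^{j-2}$ yields
$$
\sum_{j\ge2}\frac{\mathbb E\|\boldsymbol v\|^j}{j!}\le\frac{\lambda^2\sigma_k^2}{2(1-\lambda R_k/3)}\le\frac\phi2.
$$
Applying (2) to one summand at a time, we obtain $\mathbb EF(\boldsymbol y)\le(1+\phi/2)^{2M}\le\exp(M\phi)$.

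For a bad pair within one type, $\|\boldsymbol y\|\ge\lambda M\Delta/3=2M\phi$, so $\cosh\|\boldsymbol y\|\ge\frac12\exp(2M\phi)$. For a pair across types, let $\boldsymbol u$ be the unit vector in the direction of $\boldsymbol r_{d'}-\boldsymbol r_d$. If the pair is bad, then
$$
\boldsymbol u^\top(\boldsymbol z_d-\boldsymbol z_{d'})=\|\boldsymbol r_{d'}-\boldsymbol r_d\|+\boldsymbol u^\top(\hat{\boldsymbol r}_d-\hat{\boldsymbol r}_{d'})>\Delta/3,
$$
so $\exp(\boldsymbol u^\top\boldsymbol y)\ge\exp(2M\phi)$. Markov's inequality gives both claims. $\square$

**Proof of Lemma 2:** Let $b(d)$ count the donors of $d$'s type that form a bad pair with $d$. Suppose that $d$ is one of $n$ unclustered donors of its type at the start of iteration $j$. At least $n-b(d)$ of them lie in its neighborhood, and the algorithm selects a largest neighborhood. Hence
$$
n\le b(d)+s_j.\tag{3}
$$

Fix a type $k$ and write $i=i(k)$. Let $E_k$ be the donors of type $k$ removed before iteration $i$, let $j(d)$ be the iteration that removes $d\in E_k$, and put $n=N_k-|E_k|$.

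Exactly $N_k^2-n^2$ pairs in $\mathcal T_k\times\mathcal T_k$ have a member in $E_k$. Charge each such pair to a member that is removed first. By (3), a donor $d$ is charged at most $2(b(d)+s_{j(d)})$ times, so
$$
N_k^2-n^2\le2\sum_{d\in E_k}\big(b(d)+s_{j(d)}\big).
$$
Applying (3) in iteration $i$ to the other $n$ donors of type $k$ gives
$$
n^2-s_i^2\le2n(n-s_i)\le2\sum_{d\in\mathcal T_k\setminus E_k}b(d).
$$
Adding the two inequalities, we find
$$
N_k^2-p_i^2\le2A_k+2\sum_{d\in E_k}s_{j(d)}+(s_i^2-p_i^2),\tag{4}
$$
where all three terms on the right are nonnegative.

No cluster before $S^{i(k)}$ has label $k$, so every $d\in E_k$ lies in $S^{j(d)}\setminus P^{j(d)}$. The disjoint sets $E_1,\dots,E_K$ therefore contain at most $s_j-p_j$ members of $S^j$ in total. Dividing (4) by $N_k\ge N_K$ and summing over $k$ yields
$$
\Lambda\le2\sum_{k\in[K]}\frac{A_k}{N_k}+\frac1{N_K}\sum_{j\in[K]}(3s_j+p_j)(s_j-p_j).
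$$

Let $X_j$ count the pairs in $S^j$ whose members have different types. All of them are bad, since $S^j$ lies in an open ball of radius $\Delta/3$. Thus $\sum_jX_j\le X$. Each member of $S^j$ differs in type from at least $s_j-p_j$ others, so $X_j\ge s_j(s_j-p_j)$. Counting only the pairs with a member in $P^j$ gives $X_j\ge2p_j(s_j-p_j)$. Hence $(3s_j+p_j)(s_j-p_j)\le\frac72X_j$, which completes the proof. $\square$

**Proof of Lemma 3:** We drop the index $c$. If $e\notin[0,B]$, all exploitation actions are optimal, so assume $e\in[0,B]$.

Let $a'_d$ be the optimal action for the type that labels the completed cluster of $d$. Among all action vectors that are constant on completed clusters, the algorithm's choice maximizes $\sum_d(\hat r_d-e)a_d$. In particular, $\sum_d(\hat r_d-e)(a_d-a'_d)\ge0$. The left-hand side of the lemma equals $\sum_d(r_d-e)(a^\star_d-a_d)$, so it is at most $\sum_d g_d$, where
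$$
g_d=(r_d-e)(a^\star_d-a_d)+(\hat r_d-e)(a_d-a'_d).
$$
If $a'_d=a^\star_d$, then $g_d=z_d(a_d-a^\star_d)$. Otherwise, $a_d$ equals $a^\star_d$ or $a'_d$, and one of the two products vanishes. In both cases $g_d\le B$.

Exactly $\sum_k(N_k-p_{i(k)})$ donors lie outside $P=\bigcup_iP^i$, and every donor in $P$ has $a'_d=a^\star_d$. Let $W_k=\{d\in P\cap\mathcal T_k:a_d\ne a^\star_d\}$. The sign of $a_d-a^\star_d$ is constant on $W_k$, so
$$
\sum_{d\in[D]}g_d\le\sum_{k\in[K]}\Big(B(N_k-p_{i(k)})+\Big|\sum_{d\in W_k}z_d\Big|\Big).\tag{5}
$$

Fix $k$ and abbreviate $N=N_k$, $p=p_{i(k)}$ and $w=|W_k|$. We have the identity
$$
\sum_{d\in W_k}z_d=\frac wN\sum_{d\in\mathcal T_k}z_d+\frac1N\sum_{d\in W_k}\ \sum_{d'\in\mathcal T_k\setminus W_k}(z_d-z_{d'}),
$$
in which $|z_d-z_{d'}|=|\hat r_d-\hat r_{d'}|\le B$. In view of (5), it remains to show that
$$
N(N-p)+w(N-w)\le\tfrac54(N^2-p^2)^+.\tag{6}
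$$

If $k$ is not a label, then $w=0$ and (6) is immediate. Otherwise, $P^{i(k)}$ consists of $p$ donors of type $k$ who receive the same action, so it lies entirely inside or entirely outside $W_k$. Of the $w(N-w)$ pairs in $W_k\times(\mathcal T_k\setminus W_k)$, at most $p(N-p)$ have a member in $P^{i(k)}$, and at most $(N-p)^2/4$ do not. The left-hand side of (6) is thus at most $N^2-p^2+(N-p)^2/4\le\frac54(N^2-p^2)$. $\square$

### A.2. Proof of the Results in Section 4.2

**Proof of Theorem 1:** Exploration contributes at most $M\sum_c\Delta^c_{\max}$ to $R(T)$. Put $\varepsilon=\exp(-M\phi)$. By Lemma 1,
$$
\mathbb EA_k\le2\varepsilon N_k^2,\qquad \mathbb EX\le\varepsilon D(D-N_K)\le\varepsilon D(\kappa-1)N_K.
$$
Lemma 2 and $\kappa\ge2$ then give
$$
\tfrac54\,\mathbb E\Lambda\le\tfrac54\big(4+\tfrac72(\kappa-1)\big)\varepsilon D\le\tfrac{75}{16}\kappa\varepsilon D\le4.8\,\kappa\varepsilon D.
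$$
Each donation has variance at most $B^2/4$. Independence and the Cauchy–Schwarz inequality therefore imply
$$
\sum_{k\in[K]}\mathbb E\Big|\sum_{d\in\mathcal T_k}z_{dc}\Big|\le\frac B2\sum_{k\in[K]}\sqrt{\frac{N_k}M}\le\frac B2\sqrt{\frac{KD}M}.
$$
Take expectations in Lemma 3, sum over the $C$ campaigns and at most $T$ exploitation periods, and divide by $D$. $\square$

**Proof of Theorem 2:** The condition on $T$ implies $3.6\kappa T\phi\ge3(\kappa+1)\ge9$, so $L\ge\ln12>1$. The choice of $M$ and $\xi\ge2$ give
$$
M\le\frac{L+\phi}\phi,\qquad 4.8\,\kappa T\exp(-M\phi)\le\frac2{\xi\phi}\le\frac1\phi,\qquad \frac K{DM}\le\frac\phi{N_KL}.
$$
Theorem 1 now yields
$$
R(T)\le\sum_{c\in[C]}\left(\Delta^c_{\max}\frac{L+\phi}\phi+\frac B\phi+\frac{BT}2\sqrt{\frac\phi{N_KL}}\right).
$$
The first two summands add up to
$$
(\Delta^c_{\max}+B)\frac{L+\phi+1}{2\phi}-(B-\Delta^c_{\max})\frac{L+\phi-1}{2\phi},
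$$
and the subtracted quantity is nonnegative by (N1). They are therefore covered by the first two terms of (1). By (N2) and $\ln(8KN_KTC)\ge2$, the last term in the parentheses of (1) is at least $\frac32T\sqrt{\phi/(N_KL)}$, so it covers the third summand. $\square$

### A.3. Proof of the Result in Section 4.4

**Proof of Proposition 1:** Both examples start from $C=1$, $K=2$, $\mathcal R=\{0,1\}$ and $N_1=N_2$, so that $\kappa=\xi=2$. Type 1 never donates.

*Omitting (N1).* Let type 2 always donate 1, and take $e_1=5$ and $T=100$. Then $\phi=1/2$, the condition on $T$ holds, $L=\ln480$ and $M=13$. Exploration alone causes regret $13\cdot4.5=58.5$. As $N_K\to\infty$, however, (1) tends to $6(L+3/2)<47$.

*Omitting (N2).* Let $N_1=N_2=3$, and let type 2 donate 1 with probability $1/2$. Since $M$ does not depend on the cost, we may set $e_1=1/2+1/M$. Let $T\to\infty$, so that $M=\Theta(\ln T)$. Both (N1) and the condition on $T$ eventually hold.

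With probability tending to one, all three empirical means of type 2 differ from $1/2$ by less than $1/12$, and the clusters then equal the types. By the central limit theorem, the pooled mean of type 2 reaches $e_1$ with probability tending to $1/2$. Hence
$$
R(T)\ge\big(\tfrac14-o(1)\big)\frac{T-M}M=\Omega(T/\ln T).
$$
The first three terms of (1) contribute only $O(\sqrt{T\ln T})$. Fix a large $T$ for which the regret exceeds their contribution.

Now multiply all donations and the cost by $\theta>0$. This preserves $\phi$, $M$, (N1) and all decisions. The regret and the contribution of the first three terms scale by $\theta$, whereas that of the last term scales by $\theta^2$. The bound (1) therefore fails for small $\theta$. $\square$
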